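# Second Order Limits for Monotone and Coherent Estimators of Expected Shortfall

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask how much an estimator can improve on the sample expected shortfall if it must itself obey the axioms of coherence. Suppose the losses are independent, with a smooth density and more than two moments. An estimator that is merely monotone, or merely convex, in each loss cannot lower the mean square error by more than $O(n^{-2})$ throughout a certain smooth two-parameter family containing that density. Under a further tail condition we find, up to $o(n^{-2})$, the least mean square error of all coherent estimators, including those designed with knowledge of the true distribution. At tail probability $p$ it is attained, essentially uniquely, by averaging the $np+c$ largest losses, where $c$ is explicit. The tail condition holds for smooth regularly varying tails of index above two when $p$ is small. For tail index above four, small $p$ and a Gaussian AR(1) copula with nonnegative coefficient, symmetric coherent estimators gain only $o(n^{-4/3})$.

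**Key Words:** Coherent risk estimator; Deficiency; Information inequality; Kernel smoothing; Order statistics; Weak dependence.

## 1. INTRODUCTION

The usual argument for preferring the expected shortfall (ES) to the value at risk (VaR) is that ES is coherent in the sense of Artzner, Delbaen, Eber and Heath (1999). Larger losses never lower it, and merging two portfolios never creates risk. Capital, however, is set by an estimate of ES, and it has these properties only if the estimator does.

Let $Y_1,\dots,Y_n$ be stationary losses with distribution function $F$, survival function $S=1-F$ and density $f$. For $p\in(0,1)$, the VaR and the ES are
$$\nu=F^{-1}(1-p)\qquad\text{and}\qquad \mu=E(Y\mid Y>\nu).$$
The sample ES, denoted $\hat\mu_p$, is the mean of the $\lceil np\rceil$ largest losses.

Kernel smoothing lowers the mean square error (MSE) of the sample VaR by an amount of order $n^{-4/3}$ (Falk, 1984; Chen and Tang, 2005), and the smoothed estimator remains monotone in the data. In the terms of Hodges and Lehmann (1970), this saves a number of observations of order $n^{2/3}$. A gain of order $n^{-2}$ would save only a bounded number.

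Chen (2004) found that the kernel ES estimator of Scaillet (2004) brings no comparable gain, and proposed two bandwidths to recover the order $n^{-4/3}$. That proposal rests on the inequality following his Theorem 2. For the Gaussian kernel its left side is $\{(1+t)/\sqrt2-\sqrt{1+t^2}\}/\sqrt{2\pi}$, which has the opposite sign to the one required. The published version (Chen, 2008) recommends $\hat\mu_p$. Other smoothers have since been proposed, for instance by Yu, Ally, Yang and Hand (2010).

These studies treat one construction at a time. We ask instead how much *any* estimator can gain while keeping the properties for which ES was chosen.

The closest work is that of Aichele, Cialenco, Jelito and Pitera (2025), who define coherent estimators and represent the symmetric ones as suprema of weighted sums of order statistics. The same authors (2026) compare six such estimators numerically, and Kania (2026) studies compatibility across sample sizes and uniform consistency. Bartl and Eckstein (2024) obtain deviation bounds for ES estimation that are optimal up to constants. We know of no earlier second order lower bound for monotone, convex or coherent estimators of ES.

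We give two answers for independent losses. First, either monotonicity or convexity limits the saving to a bounded number of observations, if the saving is to hold throughout a small parametric family. Second, for coherent estimators and under a heavy-tail condition, we compute the largest possible saving at a single known distribution and identify the estimator that achieves it.

Section 2 defines the classes of estimators, and Section 3 states the main results. Section 4 verifies the tail condition and evaluates the optimal estimator. Section 5 treats a model of dependent losses. The proofs are in the appendix.

## 2. COHERENT ESTIMATORS

An estimator is a measurable function $T:\mathbb R^n\to\mathbb R$, and $MSE(T)=E(T-\mu)^2$. We call $T$

- *monotone* if it is nondecreasing in each argument;
- *separately convex* if it is convex in each argument;
- *symmetric* if it is invariant under permutations of its arguments;
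- *coherent* if it is monotone and, for all $y,y'\in\mathbb R^n$, $\lambda\ge0$ and $c\in\mathbb R$,

$$T(y+y')\le T(y)+T(y'),\qquad T(\lambda y+c\mathbf 1)=\lambda T(y)+c.$$

A coherent estimator is convex, but it need not be symmetric or linear in the order statistics. Throughout, $T$ may depend on $n$, $p$ and the given $F$.

Write $Y_{[1]}\ge\dots\ge Y_{[n]}$ for the ordered losses. For real $k\in[1,n]$, the *tail average* is
$$U_k=\frac1k\int_0^kY_{[\lceil j\rceil]}\,dj=\min_x\Big\{x+\frac1k\sum_{t=1}^n(Y_t-x)_+\Big\}.\tag{1}$$
The second form is due to Rockafellar and Uryasev (2002). Each $U_k$ is coherent, and $\hat\mu_p=U_{\lceil np\rceil}$.

Mixtures and maxima of tail averages are also coherent. So is the bootstrap mean of any coherent estimator. Chen's (2004) estimator with two equal fixed bandwidths is the ES of the kernel density estimate. By the analogue of (1), it is monotone and convex.

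## 3. MAIN RESULTS

We use the following conditions.

(i) The density $f$ is positive and continuous on $(y_0,\infty)$, where $y_0\ge-\infty$, and zero elsewhere. It is continuously differentiable near $\nu$.

(ii) $E|Y|^{2+\delta}<\infty$ for some $\delta>0$.

(iii) The losses are independent.

Put
$$e=\mu-\nu,\qquad \psi(y)=p^{-1}(y-\nu)_+-e,\qquad \sigma^2=E\psi^2(Y).$$
Thus $\sigma^2/n$ is the leading term of $MSE(\hat\mu_p)$.

**Theorem 1.** Assume (i)–(iii). Let $\mathcal T$ be either the class of monotone estimators or the class of separately convex estimators. There are infinitely differentiable functions $u$ and $v$, with bounded derivatives, for which the family
$$f_\theta\propto f\exp(\theta_1u+\theta_2v),\qquad \theta\in\Theta_\epsilon=\{|\theta|\le\epsilon,\ \theta_1\le0\},$$
has the following property. For every $\epsilon>0$ there is a constant $C$ such that, for all large $n$,
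$$\inf_{T\in\mathcal T}\ \sup_{\theta\in\Theta_\epsilon}\{MSE_\theta(T)-MSE_\theta(\hat\mu_p)\}\ge-Cn^{-2}.\tag{2}$$

Hence an estimator that gains more than $O(n^{-2})$ uniformly over the smooth densities near $f$ must violate both monotonicity and convexity. Extra smoothness of $f$ does not help. This separates ES from VaR, whose kernel estimator is monotone. The restriction is costly: $\psi$ has a kink while $u$ and $v$ are smooth, so the ordinary Cramér–Rao bound in these families is strictly below $\sigma_\theta^2/n$.

We next fix $F$ and seek the exact $n^{-2}$ term. For a square integrable $g$ with $Eg(Y)=0$, let
$$\tau_g(y)=E\{g(Y);Y>y\}/f(y),$$
and write $\tau=\tau_\psi$. Then $\tau(\nu)=(1-p)e/f(\nu)$ and $\tau'(\nu)=e-\tau(\nu)f'(\nu)/f(\nu)$. Define
$$\beta=\frac{\sigma^2-\tau(\nu)}{e},\quad \ell(y)=\sigma^2+\beta(y-\mu),\quad q=\tau-\ell,\quad H(x)=E\{q(Y);Y>x\}.\tag{3}$$
The line $\ell$ is chosen so that $q(\nu)=H(\nu)=0$; see (A.2). The tail condition asks that $H$ have a strict minimum at $\nu$.

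(iv) $\tau'(\nu)<\beta$, and for each $\eta>0$ there is $c_\eta>0$ such that $H(x)\ge c_\eta E(1+|Y|;Y>x)$ whenever $|x-\nu|\ge\eta$.

Finally, let
$$k^\star=np+\frac pe\Big\{\beta-\frac{1-p}{2f(\nu)}\Big\},\qquad 
\Lambda=\frac{(1-p)\{\beta-\tau'(\nu)\}}{f(\nu)}+\frac{(1-p)^2}{2f^2(\nu)}-\beta^2.\tag{4}$$

**Theorem 2.** (a) Under (i)–(iii), if $k=np+O(1)$, then
$$MSE(U_k)=\frac{\sigma^2}n+\frac{\Lambda+(e/p)^2(k-k^\star)^2}{n^2}+o(n^{-2}).\tag{5}$$

(b) Under (i)–(iv), every sequence of coherent estimators with $MSE(T_n)\le\sigma^2/n+O(n^{-2})$ satisfies
$$MSE(T_n)\ge MSE(U_{k^\star})+E(T_n-U_{k^\star})^2+o(n^{-2}).\tag{6}$$
Consequently
$$\inf_{T\text{ coherent}}MSE(T)=\frac{\sigma^2}n+\frac{\Lambda}{n^2}+o(n^{-2}).\tag{7}$$

There is no supremum over distributions in (7), and no regularity or unbiasedness is required of $T$. By (6), a coherent sequence attains (7) only if $n(T_n-U_{k^\star})\to0$ in mean square. To this order, the only useful way to exploit knowledge of $F$ is to change the number of averaged losses by a constant.

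Coherent estimators are equivariant, so (7) also concerns the location-scale family generated by $F$. Best linear estimation from order statistics in such families goes back to Lloyd (1952). Here the competitors may be nonlinear, but they must be coherent.

## 4. THE NUMBER OF LOSSES TO AVERAGE

We say that $f$ has *tail index* $\alpha$ if it is continuously differentiable for large $y$ and $yf'(y)/f(y)\to-(\alpha+1)$ as $y\to\infty$.

**Proposition 1.** Condition (iv) holds in each of the following cases.

(a) $S(y)=(1+\xi y)^{-1/\xi}$ for $y>0$, with $0<\xi<1/2$, and $p$ is arbitrary.

(b) $F$ is Student's $t$ distribution with $\alpha>2$ degrees of freedom, and $\nu\ge\sqrt\alpha$.

(c) $f$ satisfies (i) and (ii) and has tail index $\alpha>2$, and $p$ is sufficiently small.

Case (b) includes $2<\alpha\le8$ at $p=0.01$ and $2<\alpha\le5$ at $p=0.025$. In the generalized Pareto case (a), formula (4) becomes
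$$k^\star-np=\frac{2(1-\xi)}{1-2\xi}-p-\frac32(1-p)(1-\xi).$$

By (5) and (7), the deficiency of $\hat\mu_p$ relative to the best coherent estimator is
$$\frac{e^2(\lceil np\rceil-k^\star)^2}{p^2\sigma^2}+o(1)$$
observations. For $t_4$ losses and $p=0.01$, the formulas give $\sigma^2\approx623.7$, $\beta\approx309.2$ and $k^\star\approx np+1.71$. Along integer values of $np$, the deficiency tends to about 102. Complete knowledge of the distribution is therefore worth about one extra loss beyond the VaR.

Condition (iv) is a real restriction. For standard normal losses at $p=0.01$ we have $\tau'(\nu)\approx29.6$ and $\beta\approx25.0$. Theorem 1 applies there, but Theorem 2(b) does not.

## 5. DEPENDENT LOSSES

Let $\{X_t\}$ be a stationary standard Gaussian series with correlations $\rho^{|j|}$, where $0\le\rho<1$. With $\Phi$ the standard normal distribution function, consider
$$Y_t=G(X_t),\qquad G=F^{-1}\circ\Phi.\tag{8}$$

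**Theorem 3.** Assume (i), (ii) and (8), and let $f$ have tail index $\alpha>4$. There is $p_0>0$, depending on $F$ and $\rho$, such that for each fixed $p<p_0$,
$$\inf_{T\text{ symmetric and coherent}}MSE(T)=MSE(\hat\mu_p)+o(n^{-4/3}).$$

In this model, no symmetric coherent estimator achieves the order of gain sought by Chen (2004). We do not determine the $n^{-2}$ term under dependence, and the theorem does not cover estimators that use the time order.

## APPENDIX: Technical Details

We write $C$ and $c$ for positive constants that may change from line to line, and $\|\cdot\|_s$ for the $L^s$ norm. Let $S_n$ be the empirical survival function, and put
$$W=\sum_t\psi(Y_t),\qquad N=\sum_t\{I(Y_t>\nu)-p\}.$$

We use two known facts. The first is from Shao and Yu (1996, Theorem 4.1). If $\zeta_t$ are centered, with strong mixing coefficients at most $\rho^j$, and $2<s<s'\le\infty$, then
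$$\Big\|\sum_{t\le n}\zeta_t\Big\|_s\le C(s,s',\rho)\,n^{1/2}\max_t\|\zeta_t\|_{s'}.\tag{A.1}$$
The second is a covariance identity of the kind used by Cacoullos and Papathanasiou (1989), and follows from Fubini's theorem. The variable $\tau_g(Y)$ is integrable, and for Lipschitz $\varphi$,
$$E\{\varphi(Y)g(Y)\}=E\{\varphi'(Y)\tau_g(Y)\}.\tag{A.2}$$
Taking $\varphi=g=\psi$ gives $E\{\tau(Y)\mid Y>\nu\}=\sigma^2$, that is, $H(\nu)=0$.

A coherent $T$ is convex and Lipschitz. It therefore has a gradient $(w_1,\dots,w_n)$ at the sample almost surely. Monotonicity, translation equivariance and Euler's identity give
$$w_t\ge0,\qquad\sum_tw_t=1,\qquad\sum_tw_tY_t=T.\tag{A.3}$$
If $T$ is symmetric, the gradient inequality applied to a transposition gives $(w_j-w_t)(Y_j-Y_t)\ge0$. Larger losses then carry at least as much weight as smaller ones. We write $D(T)=E\sum_tw_tq(Y_t)$.

**Lemma 1.** Assume (i)–(iii), and let $T$ be coherent.

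(a) We have
$$MSE(T)=\frac{\sigma^2}n-\frac{\beta^2}{n^2}+\frac{2D(T)}n+E\Big(T-\mu-\frac{W-\beta}n\Big)^2.\tag{A.4}$$

(b) If $v(Y)$ is integrable and $E\{v(Y);Y>x\}\ge0$ for all $x$, then $E\sum_tw_tv(Y_t)\ge0$.

**Proof.** Apply (A.2) in each coordinate and use (A.3):
$$E(TW)=E\sum_tw_t\tau(Y_t)=\sigma^2+\beta(ET-\mu)+D(T).$$
Thus $E\{(T-\mu)(W-\beta)\}=\sigma^2+D(T)$. Since $E(W-\beta)^2=n\sigma^2+\beta^2$, expanding the square proves (a).

For (b), condition on all losses other than $Y_t$. By convexity, $w_t$ is nondecreasing in $Y_t$. Hence $w_t=\int_0^1I(w_t>z)\,dz$ is a mixture of indicators of upper half-lines. □

**Lemma 2.** Assume (i)–(iii). Let $k=np+O(1)$, let $Z=Y_{[j]}$ with $j=np+O(1)$, and put $Q_k=U_k-\mu-W/n$.

(a) For $2<s<2+\delta$, we have $\|Z-\nu\|_s=O(n^{-1/2})$ and $\|Q_k\|_s=O(n^{-1})$. This part also holds with (8) in place of (iii).

(b) $nQ_k+N^2/\{2npf(\nu)\}+e(k-np)/p\to0$ in $L^2$.

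(c) $nD(U_k)\to(1-p)\{\beta-\tau'(\nu)\}/\{2f(\nu)\}$.

The constants in (a), and in the bound $D(U_k)=O(n^{-1})$, are uniform over densities with common bounds on $E|Y|^{2+\delta}$ and on $f$, $1/f$ and $|f'|$ within a fixed distance of $\nu$.

**Proof.** (a) Fix a small $\eta>0$. Applying (A.1) to the counts $nS_n(\nu\pm x)$ gives, for every $M$,
$$P(|Z-\nu|>x)\le C_M(nx^2)^{-M},\qquad0<x\le\eta.\tag{A.5}$$
Also $|Z|^{2+\delta}\le Cn^{-1}\sum_t|Y_t|^{2+\delta}$. Integrate (A.5), and use Hölder's inequality on $\{|Z-\nu|>\eta\}$. This gives the bound for $Z$.

For $k=np$, the convex function in (1) equals $\mu+W/n$ at $\nu$, has derivative $1-S_n(x)/p$, and is minimized at $\hat\nu=Y_{[\lceil np\rceil]}$. Therefore
$$Q_{np}=\frac1p\int_\nu^{\hat\nu}\{p-S_n(x)\}\,dx,\qquad|Q_{np}|\le\frac{|N||\hat\nu-\nu|}{np}.\tag{A.6}$$
All moments of $n^{-1/2}N$ are bounded, so Hölder's inequality gives the bound for $Q_{np}$. For other $k$, use
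$$k(U_k-U_{np})=\int_{np}^k(Y_{[\lceil j\rceil]}-U_{np})\,dj.\tag{A.7}$$
The integrand is $-e+O(n^{-1/2})$ in $L^s$.

(b) Asymptotic equicontinuity of the empirical process gives
$$S_n(x)-p=N/n-f(\nu)(x-\nu)+o_p(n^{-1/2})$$
uniformly on $|x-\nu|\le Cn^{-1/2}$. In particular $Z-\nu=N/\{nf(\nu)\}+o_p(n^{-1/2})$. Substitution in (A.6) and (A.7) gives (b) in probability. Part (a) supplies uniform integrability.

(c) Each $U_k$ is a convex combination of $U_{\lfloor k\rfloor}$ and $U_{\lceil k\rceil}$, so we may take $k$ to be an integer. Given $Z=Y_{[k+1]}$, the $k$ largest losses form an ordered sample from the law of $Y$ given $Y>Z$. Hence
$$D(U_k)=E\{H(Z)/S(Z)\}.$$
The function $H$ is bounded, and $ES(Z)^{-2}=n(n-1)/\{k(k-1)\}$. By (A.5), the event $|Z-\nu|>\eta$ contributes $O(n^{-2})$.

Near $\nu$, use $H'=-qf$, $H(\nu)=q(\nu)=0$ and $\tau'=-\psi-\tau f'/f$. These give $|H(x)|\le C(x-\nu)^2$ and
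$$\frac{H(x)}{S(x)}=\Big[\frac{f(\nu)\{\beta-\tau'(\nu)\}}{2p}+o(1)\Big](x-\nu)^2.$$
Finally, $n(Z-\nu)^2$ is uniformly integrable, with limiting mean $p(1-p)/f^2(\nu)$. This proves (c). The order bounds above involve only the quantities listed in the statement. □

For the next lemma, fix $k=\lceil np\rceil$, $U=U_k$ and $Z=Y_{[k+1]}$. Let $\mathcal V$ be the linear space of functions $v$ such that $|v(y)|\le C|y-\nu|$ for some $C$ and $E\{v(Y);Y>\nu\}=0$. On $\mathcal V$ define the random linear maps
$$A(v)=\frac1k\sum_{j\le k}v(Y_{[j]}),\qquad\lambda(v)=\frac{A(v)-v(Z)}{U-Z},$$
$$\Gamma(v)=\sum_tw_tv(Y_t)-A(v)-\lambda(v)(T-U).$$
A loss between $Z$ and $\nu$ has $|v(Y_t)|\le C|Z-\nu|$. Hence
$$|A(v)|+|v(Z)|\le C\Big|\frac1n\sum_tv(Y_t)I(Y_t>\nu)\Big|+C|Z-\nu|.$$
By (A.1) and Lemma 2, for $2<s<2+\delta$,
$$\|A(v)\|_s+\|v(Z)\|_s+\|Z-\nu\|_s+\|U-Z-e\|_s=O(n^{-1/2}).\tag{A.8}$$

**Lemma 3.** Suppose $v\in\mathcal V$ has all its difference quotients at most $-c$ on $J=[\nu-\eta,\nu+\eta]$, and $v(y)\ge c|y-\nu|$ outside $J$. There is $\epsilon>0$ such that, for every symmetric coherent $T$, we have $\Gamma(v)\ge0$ whenever $|Z-\nu|\le\epsilon$ and $|\lambda(v)|\le\epsilon$.

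**Proof.** Put $r(y)=v(y)-v(Z)-\lambda(v)(y-Z)$. By (A.3) and the definition of $\lambda(v)$,
$$\Gamma(v)=\sum_tw_tr(Y_t),\qquad\sum_{j\le k}r(Y_{[j]})=0.$$
For small $\epsilon$, the function $r$ is decreasing on $J$, vanishes at $Z\in J$, and is positive outside $J$. The partial sums of $r(Y_{[1]}),r(Y_{[2]}),\dots$ therefore rise, then fall to zero at rank $k$, and never fall afterwards. So all of them are nonnegative. The weights are nonnegative and nonincreasing in the rank, and summation by parts completes the proof. □

### Proof of Theorem 1

We may take $\epsilon$ small. In this proof, expectations and the quantities $\nu,\mu,e,\psi,\sigma^2$ refer to $f_\theta$.

We first construct a continuous field $\omega(\theta)=(\omega_1,\omega_2)$ on $\Theta_\epsilon$, with $\omega_1>0$, such that the centered function
$$d=p\psi-\omega_1(u-Eu)-\omega_2(v-Ev)$$
satisfies
$$E(d\psi)=0,\qquad E(d\varphi)\ge0.\tag{A.9}$$
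Here $\varphi$ is any square integrable function that is nondecreasing in the monotone case, or convex in the convex case.

*Monotone case.* Choose $y_0<y_1<y_2<F^{-1}(1-p)$. Let $u$ be smooth and nondecreasing, constant on $(-\infty,y_1]$ and equal to $y$ on $[y_2,\infty)$. Let $v$ be smooth and nonincreasing, constant far to the left, positive before $y_1$ and zero after it. Take
$$\omega_1=1,\qquad\omega_2=(\nu+pe-Eu)/Ev.$$
Then $\omega_2\ge0$, because $u(y)\le\max(y,\nu)$, and
$$d(y)=\max(y,\nu)-u(y)-\omega_2v(y).$$
This function has mean zero and vanishes above $\nu$, while $\psi$ is constant below $\nu$. So $E(d\psi)=0$.

Moreover, $d$ is nondecreasing up to $y_1$ and nonnegative afterwards. It thus changes sign once, from negative to positive, at some point $y'$. Hence $E(d\varphi)=E[d\{\varphi-\varphi(y')\}]\ge0$.

*Convex case.* Let $P_\theta$ be the law with density $(y-\nu)_+f_\theta(y)/(pe)$, and let $y^*$ be the mean of $P_0$. Choose $\eta>0$ so that
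$$y^*-\eta>F^{-1}(1-p),\qquad3\eta<\min_x\int|y-x|\,dP_0(y).$$
Let $u$ and $v$ be nonnegative smooth bumps supported in $(y^*-\eta,y^*-\eta/2)$ and $(y^*+\eta/2,y^*+\eta)$ respectively.

For small $\theta$, the mean of $P_\theta$ lies between these two intervals. So there are unique positive $\omega_1,\omega_2$, continuous in $\theta$, for which $(\omega_1u+\omega_2v)f_\theta/(pe)$ is the density of a law $P'_\theta$ with the same mean as $P_\theta$. Then
$$E(d\varphi)=pe\Big(\int\varphi\,dP_\theta-\int\varphi\,dP'_\theta\Big).$$
Both laws live on $[\nu,\infty)$, where $\psi$ is affine. So $E(d\psi)=0$.

As the means agree, it suffices to check the inequality in (A.9) for $\varphi(y)=|y-x|$. If $|x-y^*|\ge\eta$, it is Jensen's inequality. Otherwise, for small $\theta$,
$$\int\varphi\,dP'_\theta\le2\eta\le\int\varphi\,dP_\theta.$$

*The information inequality.* Extend $\omega$ to $\theta_1>0$ by $\omega(\theta)=\omega(0,\theta_2)$. Peano's theorem gives a solution of $\theta'(z)=\omega(\theta(z))$, $\theta(0)=0$, which stays in $\Theta_\epsilon$ for $-2z_0\le z\le0$. The path does not depend on $n$ or $T$.

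We work on $[-2z_0,-z_0]$. There $\theta_1<0$, so $\theta$ is interior to the natural parameter space. We may assume $ET^2<\infty$ along this part of the path, since otherwise the supremum in (2) is infinite. Then $ET$ is continuously differentiable, and it may be differentiated under the integral sign.

The score of one observation along the path is $p\psi-d$. The envelope theorem, applied to $\mu=\min_x\{x+E(Y-x)_+/p\}$, gives
$$d\mu/dz=E\{\psi(p\psi-d)\}=p\sigma^2.$$
Conditioning on the other losses and using (A.9) gives $E\{Td(Y_t)\}\ge0$. Hence the bias $b(z)=ET-\mu$ satisfies
$$b'\le p\{E(TW)-\sigma^2\}.$$
Since $Var(T-W/n)\ge0$, we obtain
$$MSE_\theta(T)-\frac{\sigma^2}n\ge b^2+\frac2n\{E(TW)-\sigma^2\}\ge b^2+\frac{2b'}{np}.$$

We finish in the manner of Hodges and Lehmann (1951) and Levit (1980). Let $h(z)=\sin(\pi z/z_0)$. Integration by parts on $[-2z_0,-z_0]$ gives
$$\int\Big(b^2+\frac{2b'}{np}\Big)h^2=\int\Big(bh-\frac{2h'}{np}\Big)^2-\frac4{(np)^2}\int h'^2\ge-\frac{4\pi^2}{(npz_0)^2}\int h^2.$$
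So $MSE_\theta(T)\ge\sigma^2/n-4\pi^2/(npz_0)^2$ at some point of the path.

The ratios $f_\theta/f$ are uniformly bounded on $\Theta_\epsilon$. Thus (A.4) and the uniform part of Lemma 2 give $MSE_\theta(\hat\mu_p)\le\sigma^2/n+Cn^{-2}$ throughout $\Theta_\epsilon$. This proves (2). □

### Proof of Theorem 2

Lemma 2(b) gives
$$n^2Var(Q_k)\to\frac{(1-p)^2}{2f^2(\nu)},\qquad nEQ_k+\beta=\frac ep(k^\star-k)+o(1).\tag{A.10}$$
Inserting (A.10) and Lemma 2(c) in (A.4) proves (a). Statement (7) follows from (5) and (6), so it remains to prove (6).

Average $T=T_n$ over all permutations. The result $\bar T$ is coherent and equals the conditional expectation of $T$ given the order statistics. Replacing $T$ by $\bar T$ lowers both sides of (6) by $E(T-\bar T)^2$. We may therefore assume that $T$ is symmetric.

Let $k=\lceil np\rceil$, $U=U_k$, $Q=Q_k$ and $\Delta=T-U$. Condition (iv) and Lemma 1(b) give $D(T)\ge0$. The assumed bound on $MSE(T)$, together with (A.4) and Lemma 2(a), now yields
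$$D(T)=O(n^{-1}),\qquad\|\Delta\|_2=O(n^{-1}).\tag{A.11}$$
We show that $T$ can neither lower the term $D(U)$ in (A.4) nor cancel the fluctuation of $Q$.

*Step 1: a minorant with a simple sign pattern.* Choose $\eta_0,c>0$ so that $f$ is positive and continuously differentiable, and $q'\le-c$, on $[\nu-\eta_0,\nu+\eta_0]$. For $0<\eta<\min(\eta_0,c)$, let $J=[\nu-\eta,\nu+\eta]$ and
$$q_0(y)=\begin{cases}\eta(\nu-y),&y<\nu-\eta,\\ q(y),&y\in J,\\ \kappa(y-\nu),&y>\nu+\eta,\end{cases}\qquad\kappa=\frac{H(\nu+\eta)}{E(Y-\nu;Y>\nu+\eta)}>0.$$
The function $H_0(x)=E\{q_0(Y);Y>x\}$ equals $H$ on $J$. For small $\eta$ we have $H_0\le H$ everywhere:

- On $[\nu+\eta,\nu+\eta_0]$, $H_0$ decreases and $H$ increases.
- On $[\nu-\eta_0,\nu-\eta]$, the inequality follows from $q_0\le q$.
- For $|x-\nu|>\eta_0$ it follows from (iv), because $\kappa\to0$ and $E|q_0(Y)|\to0$ as $\eta\to0$.

Fix such an $\eta$. Then $q_0$ is bounded below and satisfies the hypotheses of Lemma 3. Lemma 1(b), applied to $q-q_0$, and the proof of Lemma 2(c), applied to $H_0$, give
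$$E\sum_tw_tq_0(Y_t)\le D(T),\qquad EA(q_0)=D(U)+o(n^{-1}).\tag{A.12}$$

*Step 2: comparison of the gradients.* Put $a_0(y)=I(y>\nu)-p$ and
$$B(y)=E\{a_0(Y);Y>y\}=\min\{pF(y),(1-p)S(y)\}.$$
Fix $0<\epsilon_1<p(1-p)$ and let $a=a_0I(B>\epsilon_1)$. Then $Ea(Y)=0$, and $\tau_a=(B-\epsilon_1)_+/f$ is bounded and is Lipschitz on $J$. Choose $\gamma$ so that
$$v_1(y)=\tau_a(y)-\tau_a(\nu)-\gamma(y-\nu)$$
belongs to $\mathcal V$.

For a small $\kappa_1>0$, both functions $q_0\pm\kappa_1v_1$ satisfy Lemma 3, with a common $\epsilon$. Let $\mathcal G$ be the event that
$$|Z-\nu|\le\epsilon,\qquad U-Z\ge e/2,\qquad|\lambda(q_0\pm\kappa_1v_1)|\le\epsilon.$$
By (A.8), $P(\mathcal G^c)=o(n^{-1})$. Lemma 3 gives
$$\kappa_1|\Gamma(v_1)|\le\Gamma(q_0)\quad\text{on }\mathcal G.\tag{A.13}$$

Now $\sum_tw_tq_0(Y_t)\ge-C$. Also, (A.8), (A.11) and the Cauchy–Schwarz inequality give
$$E\{|A(q_0)|;\mathcal G^c\}=o(n^{-1}),\qquad E\{|\lambda(q_0)\Delta|;\mathcal G\}=O(n^{-3/2}).$$
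With (A.12), these imply
$$0\le E\{\Gamma(q_0);\mathcal G\}\le D(T)-D(U)+o(n^{-1}).\tag{A.14}$$
The right side is $O(n^{-1})$.

Let $w_t^U$ be the gradient of $U$, and put
$$L=\sum_t(w_t-w^U_t)\tau_a(Y_t)=\Gamma(v_1)+\{\lambda(v_1)+\gamma\}\Delta.$$
The variable $L$ is bounded, and $\lambda(v_1)$ is bounded on $\mathcal G$. So (A.11), (A.13) and (A.14) give $E|L|=O(n^{-1})$. Hence $\|L\|_{4/3}=O(n^{-3/4})$.

*Step 3: $\Delta$ is asymptotically uncorrelated with $Q$.* Let $N_a=\sum_ta(Y_t)$. Since $N_a-a(Y_t)$ does not involve $Y_t$, we may apply (A.2) in each coordinate:
$$E\Big[\Delta\Big\{N_a^2-\sum_ta^2(Y_t)\Big\}\Big]=E(LN_a)-E\sum_t(w_t-w_t^U)(a\tau_a)(Y_t).\tag{A.15}$$
The first term on the right is bounded in absolute value by $\|L\|_{4/3}\|N_a\|_4=O(n^{-1/4})$.

For the second term, let $K(x)=E\{(a\tau_a)(Y)\mid Y>x\}$, which is bounded and continuous. By (iv), for every $\epsilon_2>0$ there is $C$ such that
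$$|K(x)-K(\nu)|\le\epsilon_2+CH(x)/S(x)\quad\text{for all }x.$$
Apply Lemma 1(b) to $\epsilon_2+Cq\pm\{a\tau_a-K(\nu)\}$ to get
$$\Big|E\sum_tw_t(a\tau_a)(Y_t)-K(\nu)\Big|\le\epsilon_2+CD(T).$$
The same holds for $U$. So the second term in (A.15) also tends to zero.

Since $Cov\{\Delta,\sum_ta^2(Y_t)\}=O(n^{-1/2})$, we conclude that $Cov(\Delta,N_a^2)\to0$. Moreover, $\|N^2-N_a^2\|_2\le\|N-N_a\|_4\|N+N_a\|_4$, which gives
$$\limsup_n n^{-1}\|N^2-N_a^2\|_2\le C\|a_0(Y)-a(Y)\|_2$$
with $C$ independent of $\epsilon_1$. Letting $\epsilon_1\to0$ and using (A.11) shows that $Cov(\Delta,N^2)\to0$. By Lemma 2(b),
$$Cov(\Delta,Q)=o(n^{-2}).$$

*Step 4: conclusion.* The last term of (A.4) is
$$E(\Delta+Q+\beta/n)^2=Var(Q)+E(\Delta+EQ+\beta/n)^2+2Cov(\Delta,Q).$$
By Lemma 2(b) and (A.10), $U-U_{k^\star}=EQ+\beta/n+o(n^{-1})$ in $L^2$. The middle term is therefore $E(T-U_{k^\star})^2+o(n^{-2})$. Also $D(T)\ge D(U)+o(n^{-1})$ by (A.14). Using (A.10) and Lemma 2(c) in (A.4), we arrive at
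$$MSE(T)\ge\sigma^2/n+\Lambda/n^2+E(T-U_{k^\star})^2+o(n^{-2}).$$
By (5), this is (6). □

### Proof of Proposition 1

Recall that $H'=-qf$ and $H(\nu)=H(\infty)=0$. Condition (iv) therefore follows from this pattern:

(P) $q'(\nu)<0$; for some $y_1>\nu$, $q$ is positive below $\nu$, negative on $(\nu,y_1)$ and positive above $y_1$; and $q(y)/y\to\infty$.

Let $R=S/f$ and $m(y)=E(Y\mid Y>y)$. Direct calculation gives
$$\tau(y)=\begin{cases}eF(y)/f(y),&y\le\nu,\\ p^{-1}R(y)\{m(y)-\nu-pe\},&y\ge\nu.\end{cases}\tag{A.16}$$
In all three cases $R(y)/y$ has a positive limit, so $q(y)/y\to\infty$. Since $H(\nu)=0$, $q$ takes negative values to the right of $\nu$. As $q(\nu)=0$, (P) holds whenever $\tau$ is convex. Because $\tau$ is continuously differentiable at $\nu$, convexity can be checked on each side separately.

(a) Here $F/f=(1+\xi y)^{1+1/\xi}-(1+\xi y)$ is convex, and $R$ and $m$ are increasing affine functions. So $\tau$ is convex.

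(b) The density satisfies $f'/f=-(\alpha+1)y/(\alpha+y^2)$. Repeated differentiation gives
$$\begin{aligned}(\alpha+y^2)R'&=(\alpha+1)yR-(\alpha+y^2),\\(\alpha+y^2)R''&=(\alpha+1)R+(\alpha-1)yR'-2y,\\(\alpha+y^2)R''''&=3(\alpha-1)R''+(\alpha-5)yR'''.\end{aligned}$$
The first two equations show that $R''>0$ for $y\le0$. Since $R(y)/y\to1/\alpha$, they also show that $R''\to0$ as $y\to\infty$. The third equation rules out a negative minimum of $R''$. Hence $R$ is convex on $\mathbb R$, and so is $F(y)/f(y)=R(-y)$.

Eliminating $R$ from the first two equations gives $\alpha(1+y^2)R'\ge y^2-\alpha$ for $y>0$. Thus $R$ is nondecreasing on $[\nu,\infty)$.

Next let $x_z$ solve $dx_z/dz=R(x_z)$ with $x_0=y$. Then $S(x_z)=S(y)\exp(-z)$, so
$$m(y)=\int_0^\infty x_z\exp(-z)\,dz.$$
The derivative $\partial x_z/\partial y=\exp\{\int_0^zR'(x_{z'})\,dz'\}$ is positive and nondecreasing in $y$. Hence $m$ is increasing and convex. On $[\nu,\infty)$, $\tau$ is therefore a product of nonnegative nondecreasing convex functions, and it is convex.

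(c) As $y\to\infty$, Karamata's theorem gives
$$\frac{R(y)}y\to\frac1\alpha,\qquad\frac{m(y)}y\to\frac\alpha{\alpha-1},\qquad\frac{S(yz)}{S(y)}\to z^{-\alpha}.$$
It also gives $p\sigma^2/\nu^2\to2/\{(\alpha-1)(\alpha-2)\}$ as $p\to0$.

Let $c_p=\alpha(\alpha-1)p/\nu^2$ and $b_\alpha=\alpha+1+2\alpha/(\alpha-2)$. By (3) and (A.16), as $p\to0$ we have $c_p\ell(\nu z)\to1+b_\alpha(z-1)$ and
$$c_pq(\nu z)\to\begin{cases}z^{\alpha+1}-1-b_\alpha(z-1),&0<z\le1,\\ \alpha(z-1)\{z-\alpha/(\alpha-2)\},&z\ge1.\end{cases}\tag{A.17}$$
The convergence is uniform on compact subsets of $(0,\infty)$. So is the convergence of the derivatives, because $\tau'=-\psi-\tau f'/f$. The limit has exactly two zeros, both simple, and is negative only between them.

For small $p$, the line $\ell$ is increasing and $\ell(\nu/2)<0$. Also $c_p\tau(\nu z)\ge(\alpha-1)z(z-2)/2$ for all $z\ge2$. Hence there is a fixed $z_1>\alpha/(\alpha-2)$ such that, for small $p$,
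$$\tau(y)>\ell(y)\quad\text{for }y\notin[\nu/2,z_1\nu].\tag{A.18}$$
Combining (A.18) with (A.17) on $[1/2,z_1]$ proves (P). □

### Proof of Theorem 3

*Step 1: the long-run version of (3).* Put
$$g_1(y)=\sum_{j\ne0}E\{\psi(Y_j)\mid Y_0=y\},\qquad g=\psi+g_1,\qquad\tilde\sigma^2=E(\psi g).$$
Then $EW^2=n\tilde\sigma^2+O(1)$. Define $\tilde\beta,\tilde\ell,\tilde q,\tilde H$ by (3), with $\tilde\sigma^2$ and $\tau_g$ in place of $\sigma^2$ and $\tau$. Again $\tilde q(\nu)=\tilde H(\nu)=0$.

In the Hermite basis, the map $\psi\circ G\mapsto g_1\circ G$ has eigenvalues $2\rho^i/(1-\rho^i)$ for $i\ge1$, so it is compact. As $p\to0$, $\psi/\sigma$ tends weakly to zero. Indeed, $\psi+e$ is supported on a set of probability $p$, and $e^2/\sigma^2\le p/(1-p)$. Therefore
$$\|g_1\|_2=o(\sigma)=o(\nu p^{-1/2}),\qquad\tilde\sigma^2/\sigma^2\to1.$$

The function $g_1$ is centered and nondecreasing. So for large $y$,
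$$0\le\tau_{g_1}(y)\le\|g_1\|_2R(y)S(y)^{-1/2},\qquad|g_1(y)|\le\|g_1\|_2S(y)^{-1/2}.$$
Also $\tau_{g_1}'=-g_1-\tau_{g_1}f'/f$ almost everywhere. Consequently $c_p\tau_{g_1}(\nu z)$ and its derivative tend to zero uniformly on compact subsets of $(0,\infty)$.

Thus $\tilde\ell$ and $\tilde q$ have the same rescaled limits as $\ell$ and $q$, and $\tau_g\ge\tau$. The proof of Proposition 1(c) shows that, for small $p$, $\tilde\ell$ is increasing, $\tilde H\ge0$, and $\tau>\tilde\ell$ outside $[\nu/2,z_1\nu]$. Fix such a $p$.

*Step 2: integration by parts.* Let $\chi=(\tau\circ G)/G'\ge0$. This is the function $\tau_{\psi\circ G}$ computed for the standard normal law. For fixed $j$, the residuals $X_t-\rho^{|t-j|}X_j$ are independent of $X_j$. Given these residuals, $T$ is a nondecreasing, locally Lipschitz function of $X_j$. Identity (A.2) extends to such functions by Tonelli's theorem, because $\psi\circ G$ changes sign once. Applying it and summing over $j$ gives
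$$E(TW)=E\sum_tw_tV_{t,n},\qquad V_{t,n}=G'(X_t)\sum_{j=1}^n\rho^{|t-j|}\chi(X_j)\ge\tau(Y_t).$$
Set $q_t=V_{t,n}-\tilde\ell(Y_t)$. By (A.3),
$$E\{(T-\mu)(W-\tilde\beta)\}=\tilde\sigma^2+E\sum_tw_tq_t.\tag{A.19}$$

By Step 1, $q_t\ge-C$ always, and $q_t\ge0$ when $Y_t\notin[\nu/2,z_1\nu]$. Let
$$\Xi=\sup_{\nu/2\le x\le z_1\nu}\Big|\frac1n\sum_tq_tI(Y_t\ge x)-\tilde H(x)\Big|.$$
Consider the average of $q_t$ over the $j$ largest losses. It is nonnegative if $Y_{[j]}>z_1\nu$. Otherwise it is at least $-\min\{C,\Xi/S_n(z_1\nu)\}$, since $\tilde H\ge0$ and $j\ge nS_n(z_1\nu)$.

For symmetric $T$, the sum $\sum_tw_tq_t$ is a convex combination of these averages. Chebyshev's inequality gives $P\{S_n(z_1\nu)<S(z_1\nu)/2\}=O(n^{-1})$. So, uniformly in $T$,
$$E\sum_tw_tq_t\ge-C(E\Xi+n^{-1}).\tag{A.20}$$

*Step 3: the size of $\Xi$.* Define $V_t$ as $V_{t,n}$, but with the sum taken over all integers $j$. The identity of Step 2, applied to $(Y_0-x)_+$, gives
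$$E(V_0;Y_0>x)=E\{(Y_0-x)_+g(Y_0)\}=E\{\tau_g(Y);Y>x\}.$$

We have $R(y)=O(y)$ and $m(y)=O(y)$ as $y\to\infty$. With the usual bounds on the normal Mills ratio, these give $\chi(X_j)\le C\{1+(Y_j)_+\}$, and $G'(X_t)\le CY_t(1+|X_t|)$ on $\{Y_t\ge\nu/2\}$. Choose $2<s<s'<\alpha/2$. By Hölder's inequality, the variables
$$G'(X_t)\chi(X_{t+d})I(Y_t\ge x),\qquad x\ge\nu/2,$$
are bounded in $L^{s'}$, uniformly in $d$ and $x$. In particular, replacing $V_{t,n}$ by $V_t$ changes $E\Xi$ by $O(n^{-1})$.

For each lag $d$, split the indices $t$ into residue classes modulo $|d|+1$. Within a class, the mixing coefficients are at most $\rho^j$, so (A.1) applies. Summing over the classes, and over $d$ with weights $\rho^{|d|}$, gives
$$\sup_{x\ge\nu/2}\Big\|\frac1n\sum_tV_tI(Y_t\ge x)-E(V_0;Y_0\ge x)\Big\|_s=O(n^{-1/2}).$$
The same bound holds with $V_t$ replaced by the positive or the negative part of $\tilde\ell(Y_t)$.

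Each of these three empirical functions is monotone in $x$ and has a continuous, bounded mean. Use a grid of $O(M)$ points, between which each mean changes by at most $1/M$. Then
$$E\Xi\le C(M^{-1}+M^{1/s}n^{-1/2}+n^{-1}).$$
Taking $M$ of order $n^{s/(2s+2)}$ gives $E\Xi=o(n^{-1/3})$, because $s>2$.

By (A.19), (A.20) and the Cauchy–Schwarz inequality,
$$MSE(T)\ge\tilde\sigma^2/n-o(n^{-4/3})$$
uniformly over symmetric coherent $T$. Lemma 2(a) gives $MSE(\hat\mu_p)=\tilde\sigma^2/n+O(n^{-3/2})$. Since $\hat\mu_p$ is itself symmetric and coherent, the theorem follows. □

## REFERENCES

Aichele, M., Cialenco, I., Jelito, D. and Pitera, M. (2025), Coherent estimation of risk measures, arXiv:2510.05809.

Aichele, M., Cialenco, I., Jelito, D. and Pitera, M. (2026), Expected shortfall estimation and capital coverage under overlapping scenarios, arXiv:2610.41624.

Artzner, P., Delbaen, F., Eber, J.-M. and Heath, D. (1999), Coherent measures of risk, *Mathematical Finance*, **9**, 203–228.

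Bartl, D. and Eckstein, S. (2024), Optimal nonparametric estimation of the expected shortfall risk, arXiv:2405.00357.

Cacoullos, T. and Papathanasiou, V. (1989), Characterizations of distributions by variance bounds, *Statistics and Probability Letters*, **7**, 351–356.

Chen, S. X. (2004), Nonparametric estimation of expected shortfall, preprint, Department of Statistics, Iowa State University.

Chen, S. X. (2008), Nonparametric estimation of expected shortfall, *Journal of Financial Econometrics*, **6**, 87–107.

Chen, S. X. and Tang, C. Y. (2005), Nonparametric inference of value-at-risk for dependent financial returns, *Journal of Financial Econometrics*, **3**, 227–255.

Falk, M. (1984), Relative deficiency of kernel type estimators of quantiles, *Annals of Statistics*, **12**, 261–268.

Hodges, J. L. and Lehmann, E. L. (1951), Some applications of the Cramér–Rao inequality, *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, 13–22.

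Hodges, J. L. and Lehmann, E. L. (1970), Deficiency, *Annals of Mathematical Statistics*, **41**, 783–801.

Kania, T. (2026), Coherent risk from finite models, arXiv:2602.00784.

Levit, B. Ya. (1980), On asymptotic minimax estimates of the second order, *Theory of Probability and Its Applications*, **25**, 552–568.

Lloyd, E. H. (1952), Least-squares estimation of location and scale parameters using order statistics, *Biometrika*, **39**, 88–95.

Rockafellar, R. T. and Uryasev, S. (2002), Conditional value-at-risk for general loss distributions, *Journal of Banking and Finance*, **26**, 1443–1471.

Scaillet, O. (2004), Nonparametric estimation and sensitivity analysis of expected shortfall, *Mathematical Finance*, **14**, 115–129.

Shao, Q.-M. and Yu, H. (1996), Weak convergence for weighted empirical processes of dependent sequences, *Annals of Probability*, **24**, 2098–2127.

Yu, K., Ally, A. K., Yang, S. and Hand, D. J. (2010), Kernel quantile-based estimation of expected shortfall, *Journal of Risk*, **12**(4), 15–32.
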